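\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\atom}{\mathit{atom}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{An Excluded-Saturation Theorem\\ for Minimal Model Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of head-cycle-free and of head-elementary-set-free (HEF) CNF theories can
be minimized in polynomial time. Hardness in the general case is usually proved
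by \emph{saturation}, a construction in which the cycles through one atom choose
independently within many disjunctive heads. This paper shows that excluding
large patterns of this kind is enough for tractability. The \emph{saturation
rank} $\sr(\Pi)$ of a theory $\Pi$ is introduced, and an algorithm is given that
minimizes any given model of any propositional CNF theory in time
$\|\Pi\|^{O((\sr(\Pi)+1)^7)}$, without knowing the rank. All HEF theories have
rank zero, while at rank one a single elementary set may contain arbitrarily
many disjoint disjunctive heads. A dichotomy follows for the classes defined by
forbidding configurations of heads and loops, provided that no configuration
requires a loop to miss one of its heads entirely. Either the rank is bounded on
such a class, or minimal model checking on it is coNP-complete. For the
corresponding logic programs, stable model existence is in NP in the first case
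and $\Sigma^P_2$-complete in the second. Under the Exponential Time Hypothesis,
the exponent cannot be made sublinear in the rank.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sect:intro}

Circumscription \cite{McC80}, closed-world reasoning \cite{Min82} and the stable
model semantics \cite{GL91} all select the minimal models of a theory. This
selection is expensive. Deciding whether a model of a propositional CNF is
minimal is coNP-complete \cite{Cad92}, and deciding whether a disjunctive logic
program has a stable model is $\Sigma^P_2$-complete \cite{EG95}.

A long line of work obtains tractable classes by restricting the way in which the
cycles of the dependency graph meet the heads of clauses. In a
\emph{head-cycle-free} (HCF) theory \cite{BD94}, no strongly connected set of
atoms, or \emph{loop}, contains two atoms of one head. Models of such theories
can be minimized in polynomial time \cite{BP97}. Gebser, Lee and Lierler
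\cite{GLL11} imposed the restriction only on special loops, the elementary sets,
and obtained the larger class of \emph{head-elementary-set-free} (HEF) programs.
Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli \cite{ABFP14} then gave a
polynomial minimization algorithm for HEF theories. Their algorithm does not need
to recognize the class, a task which is coNP-complete \cite{FP10}.

Later work has refined these classes \cite{JWX15} and has applied them one
component of the dependency graph at a time \cite{BAFP17,ABFP22}. Minimality is
also easy to check when deleting a few atoms removes all disjunctions
\cite{FS13}, or when the treewidth is bounded \cite{GPW06}. Complete
classifications are available for restrictions on the form of individual clauses
\cite{KK03,Tru11}, but these do not see the dependency graph. We know of no
comparable classification for conditions on loops and heads. It is thus natural
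to ask how far the approach that produced HCF and HEF can go.

The answer given here starts from the saturation technique of Eiter and Gottlob
\cite{EG95}. That construction uses heads $\{t_1,f_1\},\dots,\{t_k,f_k\}$ and an
atom $r$ such that, however one atom is chosen from each head, some loop through
$r$ makes exactly that choice. We call \emph{saturation rank} the largest $k$ for
which a theory exhibits this pattern, counting only the pairs of head atoms that
lie in an elementary set. Our main result is that \emph{model minimization is
polynomial whenever the saturation rank is bounded}. No bound is needed on the
size of the heads, on the size of the components, or on the number of clauses
that violate the HEF condition.

The result has a converse. We define \emph{loop classes} by means of forbidden
configurations of heads and loops, where a configuration may not require a loop
to miss one of its heads entirely. HCF and HEF are each obtained by forbidding
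one configuration with two atoms. Unless $\mathrm{P}=\mathrm{NP}$, a loop class
is tractable exactly when its saturation rank is bounded. One algorithm therefore
runs in polynomial time on every tractable loop class.

The plan is as follows. Section~\ref{sect:prelim} gives the definitions and an
overview of the results. Section~\ref{sect:split} proves a splitting theorem for
directed graphs, which Section~\ref{sect:algo} turns into a minimization
algorithm. Section~\ref{sect:beyond} contains the dichotomy and a lower bound on
the exponent, and Section~\ref{sect:concl} concludes. Three auxiliary proofs are
deferred to the Appendix.

\section{Problems, classes and results}\label{sect:prelim}

\subsection{Basic definitions}

A \emph{clause} $H\leftarrow B$ consists of two sets of atoms, its \emph{head}
$H$ and its \emph{body} $B$. It is \emph{disjunctive} if $|H|>1$. A \emph{theory}
$\Pi$ is a finite set of clauses, $\atom(\Pi)$ is its set of atoms, and
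$\|\Pi\|\ge2$ is the length of its encoding. The theory is \emph{positive} if no
head is empty. A set $M\subseteq\atom(\Pi)$ is a \emph{model} if
$H\cap M\ne\emptyset$ for every clause with $B\subseteq M$. A model is
\emph{minimal} if it properly contains no other model. We abbreviate
$S\cup\{y\}$ to $S+y$ and $S\setminus\{y\}$ to $S-y$. A \emph{pair} is a set
with two elements.

The \emph{dependency graph} $\G(\Pi)$ has an arc from $b$ to $h$ whenever $b\in
B$ and $h\in H$ for some clause $H\leftarrow B$. A \emph{loop} of a directed
graph is a non-empty set of vertices inducing a strongly connected subgraph.
Singletons are loops, and a union of loops with a common vertex is a loop. The
loops of $\Pi$ are those of $\G(\Pi)$.

Following \cite{GLL11}, a non-empty set $Y\subseteq\atom(\Pi)$ is
\emph{elementary} if, for every non-empty $Z\subsetneq Y$, there is a clause
$H\leftarrow B$ in $\Pi$ with
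\[
\emptyset\ne H\cap Y\subseteq Z
\qquad\text{and}\qquad
\emptyset\ne B\cap Y\subseteq Y\setminus Z .
\]
Every such $Z$ is entered by an arc from $Y\setminus Z$, so elementary sets are
loops. A theory is HCF if no loop contains two atoms of one head, and HEF if no
elementary set does.

For a model $M$ of $\Pi$, let
\[
\Pi|M=\{\,H\cap M\leftarrow B \;:\; (H\leftarrow B)\in\Pi,\ B\subseteq M\,\}.
\]
This theory is positive. A set $E$ \emph{violates} a clause $H\leftarrow B$ if
$H\subseteq E$ and $B\cap E=\emptyset$. For $E\subseteq M$, the set $M\setminus
E$ is a model of $\Pi$ if and only if $E$ violates no clause of $\Pi|M$. Given
$\Gamma\subseteq\Pi|M$, a non-empty subset of $M$ is \emph{$\Gamma$-erasable} if
it violates no clause of $\Gamma$. Thus $M$ is minimal exactly when there is no
$(\Pi|M)$-erasable set. The next fact is due to \cite{GLL11}; a proof in our
notation is in the Appendix.

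\begin{lemma}\label{lem:elem}
Let $\Gamma\subseteq\Pi|M$. Every inclusion-minimal $\Gamma$-erasable set is
elementary for $\Pi$, and hence is a loop of $\Pi$.
\end{lemma}

\subsection{The saturation rank}

\begin{definition}[Saturation]
A vertex $r$ of a directed graph \emph{saturates} the pairs of vertices
$e_1,\dots,e_k$ if, for every choice $x_1\in e_1,\dots,x_k\in e_k$, there is a
loop $L$ with $r\in L$ and $L\cap e_i=\{x_i\}$ for all $i$.
\end{definition}

Saturated pairs are necessarily pairwise disjoint and do not contain $r$.

\begin{definition}[Saturation rank]
A pair of atoms is \emph{critical} for $\Pi$ if it is contained in a head of
$\Pi$ and in an elementary set for $\Pi$. The \emph{saturation rank} $\sr(\Pi)$
is the largest $k$ such that some atom saturates $k$ critical pairs in $\G(\Pi)$.
It is $0$ if no atom saturates a critical pair.
\end{definition}

A theory is HEF exactly when it has no critical pair, so HEF theories have rank
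$0$. Deleting clauses creates no loops and no elementary sets, so it cannot
increase the rank.

\begin{example}[A head cycle of rank zero]
The theory $\{a\leftarrow;\ b,c\leftarrow a;\ b\leftarrow c;\ c\leftarrow b\}$ is
not HEF, and it is used in \cite{ABFP14} to show that the operator defined there
can fail. No loop through $a$ meets $\{b,c\}$, so its rank is $0$.
\end{example}

\begin{example}[Threshold theories]\label{ex:threshold}
Take atoms $r,a_1,\dots,a_n,b_1,\dots,b_n$ and the clauses
\[
\begin{array}{llll}
a_1\leftarrow r, & a_{j+1}\leftarrow a_j, & b_j\leftarrow b_{j+1}
  & (1\le j<n),\\
b_n\leftarrow r, & a_j,b_j\leftarrow, & r\leftarrow a_j,b_j
  & (1\le j\le n),
\end{array}
\]
together with arbitrary further clauses with head $\{r\}$. A loop with at least
two atoms that contains $a_j$ also contains $a_1,\dots,a_{j-1}$. Hence, for
$i<j$, no loop chooses $b_i$ from the $i$-th pair and $a_j$ from the $j$-th, and
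the rank is at most $1$.

If the further clauses include $r\leftarrow a_n$ and $r\leftarrow b_1$, then the
set of all atoms is elementary and all $n$ disjunctive heads are critical. The
dependency graph is strongly connected, $n$ atoms must be deleted to remove the
disjunctions, and the further clauses can make the treewidth grow with $n$.
\end{example}

\subsection{Results and road map}

We consider three problems from \cite{ABFP14}. In the \emph{Model Minimization
Problem} (MMP), a theory and a model $M$ are given, and a minimal model contained
in $M$ is sought. The \emph{Minimal Model Checking Problem} (MMCP) asks whether
$M$ is minimal. The \emph{Minimal Model Finding Problem} (MMFP) asks for some
minimal model, and we consider it for positive theories only. An algorithm for
the MMP solves the other two problems, since $\atom(\Pi)$ is a model of every
positive $\Pi$.

A \emph{logic program} $P$ may also have literals $\mathit{not}\ a$ in its
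bodies. Deleting these literals yields a theory $\widehat P$. The \emph{reduct}
$P^M\subseteq\widehat P$ retains the clauses coming from rules that have no
literal $\mathit{not}\ a$ with $a\in M$, and $M$ is a \emph{stable model} of $P$
if it is a minimal model of $P^M$. We say that $P$ belongs to a class of theories
if $\widehat P$ does. When a problem is restricted to a class, the input is
promised to belong to that class.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
\it Class & MMCP & MMP, MMFP & \it Stable model existence\\
\hline\hline
HCF \cite{BD94,BP97} & P & FP & in NP\\ \hline
HEF \cite{GLL11,ABFP14} & P & FP & in NP\\ \hline
Any class of bounded rank & \bf P & \bf FP & \bf in NP\\ \hline
Any other loop class & \bf coNP-complete & \bf NP-hard
 & \bf $\Sigma^P_2$-complete\\ \hline
\end{tabular}
\caption{Complexity by class. The rows in bold are established here.}
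\label{tab:results}
\end{table}

Table~\ref{tab:results} collects the results. The algorithm looks for an erasable
loop through a given atom $r$. Its only real choices concern pairs of head atoms
such that a loop through $r$ can contain either atom without the other. We show
that, at bounded rank, a case distinction with boundedly many cases always
settles a fixed fraction of these pairs. The search tree then has bounded degree
and logarithmic depth.

Some ideas from other areas are involved. Saturation is shattering, in the sense
of Vapnik--Chervonenkis theory, for a class of \emph{partial} concepts: a loop
assigns no value to a pair when it contains both atoms or neither. For general
partial classes, bounded dimension gives only a quasi-polynomial number of cases,
and superpolynomially many may be needed \cite{AHHM21}. The polynomial bound must
therefore come from the graph. Settling a fixed fraction of the unknowns with a
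few queries is the scheme of \cite{KLMZ17}. The closest graph-theoretic analogue
known to us is the polynomial bound on the number of maximal independent sets in
graphs without a large induced matching \cite{BY89}.

\section{Splitting the loops through a vertex}\label{sect:split}

In this section $D$ is a strongly connected directed graph with vertex set $V$,
$r\in V$, and $\mu$ is a probability distribution on $V$ with $\mu(r)=0$. Paths
are simple. A path \emph{avoids} a set if it has no vertex in it.

\subsection{Open sets}

For $U\subseteq V-r$, let $\Sep(U)$ be the set of vertices $x$ such that every
path from $r$ to $x$ meets $U$. Thus $U\subseteq\Sep(U)$ and
$\Sep(\emptyset)=\emptyset$. For $x\notin\Sep(U)$, let $\Dom(x,U)$ be the set of
vertices lying on every path from $r$ to $x$ that avoids $U$. These are the
dominators of $x$ in $D-U$, and they include $r$ and $x$. Both $\Sep(U)$ and
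$\Dom(x,U)$ grow with $U$.

We use the familiar fact that dominators form a chain. Order $\Dom(x,U)$ along
some path $P$ from $r$ to $x$ that avoids $U$. Then
\begin{equation}\label{eq:chain}
y\in\Dom(y',U)\quad\text{whenever $y$ precedes $y'$ in $\Dom(x,U)$.}
\end{equation}
Indeed, a path from $r$ to $y'$ avoiding $U+y$ could be continued along $P$ to
reach $x$ without meeting $U+y$.

\begin{definition}[Open set]
A non-empty set $S\subseteq V-r$ is \emph{open} if $y\notin\Sep(S-y)$ for every
$y\in S$. Its \emph{weight} is the least of the numbers $\mu(\Sep(S))$ and
$\mu(\Dom(y,S-y))$, $y\in S$.
\end{definition}

An open set $S$ divides the loops through $r$ into $|S|+1$ cases.

\begin{lemma}\label{lem:cases}
Let $S$ be open and let $L$ be a loop containing $r$. Then
$L\cap\Sep(S)=\emptyset$, or $\Dom(y,S-y)\subseteq L$ for some $y\in S$.
\end{lemma}
\begin{proof}
Suppose that $x\in L\cap\Sep(S)$, and take a path from $r$ to $x$ inside $L$. Let
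$y$ be its first vertex in $S$. The part of the path up to $y$ avoids $S-y$, and
so it contains $\Dom(y,S-y)$.
\end{proof}

\subsection{On the effect of deleting random vertices}

We next show that, if all small open sets have small weight, then deleting a few
random vertices disconnects very little.

For $S\subseteq V-r$, let the \emph{frontier} of $S$ be
\[
\Fr(S)=\{z\in S: z\notin\Sep(S-z)\}.
\]
Its non-empty subsets are open. On any path from $r$, the first vertex of $S$
belongs to $\Fr(S)$, so $\Sep(\Fr(S))=\Sep(S)$. For $x\in\Sep(S)\setminus S$, let
\[
\Cut(S,x)=\{z\in\Fr(S):\text{some path from $z$ to $x$ avoids }\Fr(S)-z\}.
\]
On any path from $r$ to $x$, the last vertex of $\Fr(S)$ belongs to this set.
Hence
\begin{equation}\label{eq:cut}
x\in\Sep(\Cut(S,x)).
\end{equation}
When one element of $S$ varies, the rest of the cut takes only a few values. This
is the content of the following lemma, which is proved in the Appendix.

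\begin{lemma}\label{lem:few}
Let $T\subseteq V-r$ with $|T|<K$, and let $x\notin T+r$. Let $Y$ be the set of
vertices $y\notin T\cup\{r,x\}$ such that $x\in\Sep(T+y)$ and $y\in\Cut(T+y,x)$.
Then, as $y$ ranges over $Y$, the set $N_y=\Cut(T+y,x)-y$ takes at most $K^3$
values. Moreover, for all $y\in Y$, we have $x\notin\Sep(N_y)$ and
$y\in\Dom(x,N_y)$.
\end{lemma}

\begin{lemma}\label{lem:random}
Let $K\ge1$ and $\eps>0$, and suppose that every open set with at most $K$
elements has weight less than $\eps$. If $y_1,\dots,y_K$ are drawn independently
from $\mu$ and $S=\{y_1,\dots,y_K\}$, then
\[
\mathbb{E}\,[\mu(\Sep(S))]\le 3K^4\eps .
\]
\end{lemma}
\begin{proof}
Draw one more independent vertex $x$ from $\mu$. We have to bound the probability
that $x\in\Sep(S)$. Call an open set $U$ \emph{heavy} if
$\mu(\Dom(y,U-y))\ge\eps$ for all $y\in U$. If $x\in\Sep(S)$, then one of the
following three events occurs.

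\begin{enumerate}
\item \emph{Two of $x,y_1,\dots,y_K$ coincide.} For $v\ne r$, the set $\{v\}$ is
open and has weight at least $\mu(v)$. Hence $\mu(v)<\eps$ for all $v$, and this
event has probability at most $\binom{K+1}{2}\eps\le K^2\eps$.

\item \emph{They are distinct, $x\in\Sep(S)$, and $\Cut(S,x)$ is heavy.} Let $W$
be the union of all heavy subsets of $\Fr(S)$. It depends on $S$ only. Since
dominator sets grow with the deleted set, $W$ is empty or heavy. As $|W|\le K$,
the hypothesis gives $\mu(\Sep(W))<\eps$. By \eqref{eq:cut}, the event implies
$x\in\Sep(W)$, so its probability is at most $\eps$.

\item \emph{They are distinct, $x\in\Sep(S)$, and $\Cut(S,x)$ is not heavy.} Then
heaviness fails at some $y_i\in\Cut(S,x)$. Fix $i$, condition on $x$ and on
$T=\{y_j:j\ne i\}$, and use the notation of Lemma~\ref{lem:few}. Failure at $y_i$
means that $y_i$ lies in
\[
Y'=\{y\in Y:\mu(\Dom(y,N_y))<\eps\}.
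\]
Consider the vertices $y\in Y'$ for which $N_y$ equals a given set $U$. They all
belong to $\Dom(x,U)$. If $y'$ is the last of them in that chain, then by
\eqref{eq:chain} they all belong to $\Dom(y',U)$, which has measure less than
$\eps$. There are at most $K^3$ sets $U$, so $\mu(Y')\le K^3\eps$. Summing over
$i$, the event has probability at most $K^4\eps$.
\end{enumerate}
The total is at most $(K^2+1+K^4)\eps\le3K^4\eps$.
\end{proof}

\subsection{On the existence of an open set of large weight}

Let $D^{-1}$ be $D$ with its arcs reversed. The two graphs have the same loops,
so Lemma~\ref{lem:cases} can be applied with open sets of either one. Put
\[
\eps_K=\frac{1}{400K^6}.
\]
We shall need the Sauer--Shelah lemma \cite{Sau72,She72}: if a subset of
$\{0,1\}^K$ has more than $\sum_{j<k}\binom Kj$ elements, then its projection on
some $k$ coordinates is all of $\{0,1\}^k$.

\begin{theorem}[Splitting]\label{th:split}
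Let $\A$ be a non-empty set of pairs of vertices, each of which, taken alone, is
saturated by $r$. Let
\begin{equation}\label{eq:mu}
\mu(v)=\frac{|\{e\in\A:v\in e\}|}{2|\A|}.
\end{equation}
Let $k\ge1$ and $K=2k$. Then $r$ saturates $k$ pairs of $\A$, or one of $D$ and
$D^{-1}$ has an open set with at most $K$ elements and weight at least $\eps_K$.
\end{theorem}
\begin{proof}
Suppose that there is no such open set. Write $\eps=\eps_K$ and
$\eta=1/(16K^2)$. As in the previous proof, every vertex has measure less than
$\eps$, and $\eps\le\eta$.

For every ordered pair $(x,y)$ with $\{x,y\}\in\A$, fix a path in $D$ from $r$ to
$x$ that avoids $y$. Such a path exists because $r$ saturates $\{x,y\}$. Let
$Q(x,y)$ be its shortest final segment of measure at least $\eta$, or the whole
path if the path has measure less than $\eta$. In both cases
$\mu(Q(x,y))\le2\eta$.

Draw $K$ such ordered pairs $(x_i,y_i)$ uniformly and independently, and let
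$S=\{y_1,\dots,y_K\}$. The $y_i$ are independent and have distribution $\mu$.
Consider two bad events.
\begin{enumerate}
\item $\mu(\Sep(S))\ge\eta$. By Lemma~\ref{lem:random} and Markov's inequality,
this has probability at most $3K^4\eps/\eta=0.12$.
\item $y_j\in Q(x_i,y_i)$ for some $i\ne j$. Since $y_j$ is independent of
$(x_i,y_i)$, this has probability at most $2K^2\eta=0.125$.
\end{enumerate}
Suppose that neither occurs, and fix $i$. The segment $Q(x_i,y_i)$ avoids $S$.
Either it starts at $r$ or its measure is at least $\eta$, so in both cases it
has a vertex outside $\Sep(S)$. Going from $r$ to that vertex and then along the
segment, we reach $x_i$ in $D-S$.

The same argument applies to $D^{-1}$, with the same random pairs. Therefore,
with probability at least $1-2\cdot0.245>1/2$, all the $x_i$ lie in the strong
component of $r$ in $D-S$. This component is a loop that contains $r$ and meets
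each $\{x_i,y_i\}$ exactly in $x_i$.

The random experiment amounts to drawing $K$ pairs from $\A$ and then choosing
one element of each uniformly. By averaging, there are $e_1,\dots,e_K\in\A$ for
which more than $2^{K-1}$ of the $2^K$ choices are made by loops through $r$.
Since $\sum_{j<k}\binom{2k}{j}\le2^{K-1}$, the Sauer--Shelah lemma gives $k$ of
these pairs on which all $2^k$ choices are made. These pairs are saturated by
$r$.
\end{proof}

\noindent\textbf{Example \ref{ex:threshold} (continued).}
Let $D$ be the dependency graph of a threshold theory and let $\A$ consist of its
$n$ disjunctive heads. We have $\Dom(a_j,\emptyset)=\{r,a_1,\dots,a_j\}$ and
$\Sep(\{a_j\})=\{a_j,\dots,a_n\}$. For $j=\lceil n/2\rceil$, the open set
$\{a_j\}$ has weight at least $1/4$. Here the case distinction of
Lemma~\ref{lem:cases} is one step of a binary search.

\section{Model minimization at bounded saturation rank}\label{sect:algo}

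Fix a theory $\Pi$ and a model $M$. Call $\Gamma\subseteq\Pi|M$ \emph{tame} if
every pair contained in a head of $\Gamma$ is critical for $\Pi$. We first find
erasable sets for tame $\Gamma$. We then show that only tame sets of clauses need
ever be considered, although criticality is never tested.

\subsection{Computing an erasable set for a tame set of clauses}

Fix a tame $\Gamma$ and an atom $r\in M$. For a set $X$ containing $r$, let
$\comp(X)$ be the strong component of $r$ in the subgraph of $\G(\Pi)$ induced by
$X$. It is the largest loop through $r$ inside $X$.

The function \textit{search} of Figure~\ref{fig:search} looks for an erasable
loop between two sets $I$ and $X$, both containing $r$. A pair $\{a,b\}$ is
\emph{active} for $(I,X)$ if it is contained in a head of $\Gamma$, is disjoint
from $I$, and satisfies $a\in\comp(X-b)$ and $b\in\comp(X-a)$. Enlarging $I$ or
shrinking $X$ creates no new active pairs.

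\begin{figure}[t]
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Function} \textit{search}$(I,X)$
\begin{enumerate}
\item Replace $X$ by $\comp(X)$. If $I\not\subseteq X$, fail.
\item If $X$ violates no clause of $\Gamma$, return $X$.
\item Compute the set $\A$ of the pairs active for $(I,X)$.
\item If $\A=\emptyset$, take a clause $H\leftarrow B$ of $\Gamma$ violated by
$X$. If $H\subseteq I$, fail. Otherwise choose $h\in H\setminus I$ such that
$h\notin\comp(X-b)$ for all $b\in H\setminus I$, and return the outcome of
\textit{search}$(I,X-h)$.
\item If $\A\ne\emptyset$, let $D$ be the subgraph of $\G(\Pi)$ induced by $X$,
and define $\mu$ by \eqref{eq:mu}. For $K=2,4,6,\dots$, examine the subsets of
$X-r$ with at most $K$ elements, until an open set $S$ of $D$ or $D^{-1}$ with
weight at least $\eps_K$ is found. With $\Sep$ and $\Dom$ taken in that graph,
call
\begin{itemize}
\item[] \textit{search}$(I,\,X\setminus\Sep(S))$, and
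\item[] \textit{search}$(I\cup\Dom(y,S-y),\,X)$ for each $y\in S$.
\end{itemize}
Return a set returned by one of these calls, or fail if they all fail.
\end{enumerate}
\end{minipage}}
\caption{The function \textit{search}, for fixed $\Gamma$ and $r$.}
\label{fig:search}
\end{figure}

\begin{lemma}\label{lem:search}
Let $\Gamma$ be tame and $r\in X_0\subseteq M$. The call
\textit{search}$(\{r\},X_0)$ halts in time $\|\Pi\|^{O((\sr(\Pi)+1)^7)}$. Any set
that it returns is a $\Gamma$-erasable subset of $X_0$. It returns a set whenever
there is a $\Gamma$-erasable loop $E$ with $r\in E\subseteq X_0$.
\end{lemma}
\begin{proof}
Put $K_0=2\,\sr(\Pi)+2$ and $n=|\atom(\Pi)|$.

\emph{The steps are well defined.} In step 4, for $a,b\in H\setminus I$, say that
$a$ \emph{needs} $b$ if every loop inside $X$ that contains $r$ and $a$ also
contains $b$. This is the same as $a\notin\comp(X-b)$. The relation is reflexive
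and transitive. Since no pair is active, any two atoms of $H\setminus I$ are
comparable. So some $h\in H\setminus I$ needs all of them.

In step 5, $r$ saturates each active pair in $D$. Active pairs are critical
because $\Gamma$ is tame, and loops of $D$ are loops of $\Pi$. Hence $r$ does not
saturate $\sr(\Pi)+1$ active pairs in $D$. By Theorem~\ref{th:split}, a set $S$
is found for some $K\le K_0$.

\emph{The outcome is correct.} Every returned set originates in step 2, so it is
a $\Gamma$-erasable subset of $X_0$. Now suppose that a $\Gamma$-erasable loop
$E$ satisfies $I\subseteq E\subseteq X$ at some call. Step 1 preserves this
property and does not fail. In step 4 we have $B\cap E\subseteq B\cap
X=\emptyset$, and therefore $H\not\subseteq E$. In particular $H\not\subseteq I$.
Also $h\notin E$, since otherwise $E$ would contain both $H\setminus I$ and $I$.
So the recursive call inherits the property. In step 5, one of the recursive
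calls inherits it by Lemma~\ref{lem:cases}. The recursion is finite, as shown
next, so a set is returned.

\emph{The running time is as stated.} By \eqref{eq:mu}, a set of measure at least
$\eps$ meets at least $\eps|\A|$ active pairs. Each call made in step 5 adds to
$I$, or removes from $X$, a set of measure at least $\eps_{K_0}$. The pairs that
meet this set cease to be active. Thus the number of active pairs is multiplied
by at most $1-\eps_{K_0}$.

There are fewer than $n^2$ active pairs at the start. Along any branch of the
recursion, step 5 is therefore executed at most $1+800K_0^6\ln n$ times. Step 4
is executed at most $n$ times and does not branch. The recursion has at most
\[
(K_0+1)^{1+800K_0^6\ln n}=(K_0+1)\,n^{800K_0^6\ln(K_0+1)}
\]
leaves. Each call examines $n^{O(K_0)}$ sets, by means of polynomially many
reachability tests for each. The total time is $\|\Pi\|^{O(K_0^7)}$.
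\end{proof}

\begin{lemma}\label{lem:minimal}
Given a tame $\Gamma$, one can compute an inclusion-minimal $\Gamma$-erasable
set, or determine that there is none, in time $\|\Pi\|^{O((\sr(\Pi)+1)^7)}$.
\end{lemma}
\begin{proof}
If a set $X\subseteq M$ contains a $\Gamma$-erasable set, then it contains a
minimal one, which is a loop by Lemma~\ref{lem:elem}. By Lemma~\ref{lem:search},
calling \textit{search}$(\{r\},X)$ for every $r\in X$ thus finds a
$\Gamma$-erasable subset of $X$ whenever one exists.

Apply this procedure to $X=M$. If it yields a set $E$, apply it to $E-v$ for each
$v\in E$, and start again from any smaller set found. When none is found, $E$ is
minimal. At most $1+|M|^2$ applications are needed.
\end{proof}

\subsection{Defining the eliminating operator}

In the terminology of \cite{ABFP14}, an \emph{eliminating operator} maps
$(\Pi,M)$ to a $(\Pi|M)$-erasable set if there is one, and to $\emptyset$
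otherwise. The Generalized Elimination Algorithm of that paper minimizes a model
by subtracting the output of such an operator until the output is empty.
Figure~\ref{fig:operator} defines our operator.

\begin{figure}[t]
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Operator} $\xi_{\rm sr}(\Pi,M)$
\begin{enumerate}
\item Let $\Gamma$ be the set of the non-disjunctive clauses of $\Pi|M$.
\item Compute an inclusion-minimal $\Gamma$-erasable set $E$ by
Lemma~\ref{lem:minimal}. If there is none, return $\emptyset$.
\item If $E$ violates no clause of $\Pi|M$, return $E$.
\item Add to $\Gamma$ a clause of $\Pi|M$ violated by $E$, and go to step 2.
\end{enumerate}
\end{minipage}}
\caption{The eliminating operator $\xi_{\rm sr}$.}
\label{fig:operator}
\end{figure}

\begin{theorem}[Excluded saturation]\label{th:main}
There is a deterministic algorithm that, given any CNF theory $\Pi$ and any model
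$M$ of $\Pi$, computes a minimal model of $\Pi$ contained in $M$ in time
\[
\|\Pi\|^{O((\sr(\Pi)+1)^7)} .
\]
The same bound holds for the MMCP and, on positive theories, for the MMFP. The
rank is not part of the input.
\end{theorem}
\begin{proof}
We first check that $\Gamma$ is tame throughout the execution of $\xi_{\rm sr}$.
Initially its heads contain no pairs. The head of a clause added in step 4 is
contained in $E$, which is elementary for $\Pi$ by Lemma~\ref{lem:elem}. That
head is also contained in a head of $\Pi$. So all its pairs are critical.

The clause added in step 4 is new, because $E$ violates no clause of $\Gamma$.
Hence step 2 is executed at most $|\Pi|+1$ times. A set returned in step 3 is
$(\Pi|M)$-erasable. If $\emptyset$ is returned, then there is no
$\Gamma$-erasable set, and a fortiori no $(\Pi|M)$-erasable set. Thus
$\xi_{\rm sr}$ is an eliminating operator.

Replace $M$ by $M\setminus\xi_{\rm sr}(\Pi,M)$ until the operator returns
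$\emptyset$. Each replacement gives a strictly smaller model, and the last model
is minimal. The operator is invoked at most $|M|+1$ times, and the time bound
follows from Lemma~\ref{lem:minimal}.
\end{proof}

The algorithm is correct on every theory; the rank affects only its running time.
A polynomial running time can also be certified in advance on large subclasses.
For fixed $k$, consider the theories in which no atom saturates $k$ pairs that
are each contained in a head, whether critical or not. They have rank less than
$k$. They are recognized in polynomial time by trying all atoms $r$, all
$k$-tuples of pairs and all choices, and computing the component of $r$ after the
unchosen atoms are deleted. They include the HCF theories for $k=1$, and the
threshold theories for $k=2$.

\section{Beyond bounded rank}\label{sect:beyond}

\subsection{A dichotomy for loop classes}

We now make precise the kind of condition of which HCF and HEF are instances.

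\begin{definition}[Configuration]\label{def:conf}
A \emph{configuration} consists of
\begin{itemize}
\item[---] a finite non-empty set $W$;
\item[---] a set of subsets of $W$, each of size at least two, called its
\emph{heads}, some of which may be \emph{marked};
\item[---] a set of \emph{requirements} $(I,O)$, where $I$ and $O$ are disjoint
subsets of $W$ and $O$ contains no head of the configuration.
\end{itemize}
It \emph{occurs} in $\Pi$ if there is an injection $f:W\to\atom(\Pi)$ with three
properties. The image of each head is contained in a head of $\Pi$. The image of
each marked head is contained in an elementary set for $\Pi$. For each
requirement $(I,O)$, some loop of $\Pi$ contains $f(I)$ and is disjoint from
$f(O)$.
\end{definition}

\begin{definition}[Loop class]
Let $\mathcal F$ be any set of configurations, possibly infinite. The \emph{loop
class} defined by $\mathcal F$ consists of the theories in which no member of
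$\mathcal F$ occurs.
\end{definition}

\begin{example}[Loop classes]
HCF is defined by one configuration, with head $W=\{a,b\}$ and requirement
$(W,\emptyset)$. HEF is defined by the same head, marked. The theories whose
components have at most $d$ atoms are defined by a configuration with $|W|=d+1$,
no heads, and requirement $(W,\emptyset)$. The theories of rank less than $k$ are
defined by a configuration with $k$ disjoint marked pairs, one more element for
$r$, and one requirement for each of the $2^k$ choices.
\end{example}

Call a configuration a \emph{matching configuration} if its heads, if any, are
pairwise disjoint pairs. Call a theory a \emph{matching theory} if its
disjunctive clauses have pairwise disjoint heads of size two. The next lemma says
that a large saturated family contains every matching configuration, whatever its
requirements are.

\begin{lemma}\label{lem:universal}
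A matching configuration on a set $W$ occurs in every theory $\Pi$ with
$\sr(\Pi)\ge|W|$.
\end{lemma}
\begin{proof}
Let $r$ saturate the critical pairs $e_1,\dots,e_m$, where $m\ge|W|$. Assign a
different one of these pairs to each head of the configuration and to each
element of $W$ that lies in no head. Let $f$ map each head onto its pair, and
each remaining element to one atom of its pair. Since the pairs are critical, the
conditions on heads and marked heads hold.

Let $(I,O)$ be a requirement. As $O$ contains no head, every $e_i$ has an atom
outside $f(O)$. For each choice of atoms $x_i\in e_i\setminus f(O)$, take a loop
through $r$ that makes this choice. The union of these loops is a loop. It is
disjoint from $f(O)$ and contains all the other atoms of $e_1\cup\dots\cup e_m$.
In particular it contains $f(I)$.
\end{proof}

The classical reductions \cite{Cad92,EG95} can be carried out with matching
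theories, as recalled in the Appendix.

\begin{lemma}\label{lem:hard}
On positive matching theories, the MMCP is coNP-hard, and the MMP and the MMFP
are NP-hard. Stable model existence is $\Sigma^P_2$-hard for the programs $P$
such that $\widehat P$ is a matching theory.
\end{lemma}

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let $\mathcal C$ be the loop class defined by $\mathcal F$.
\begin{enumerate}
\item If $\mathcal F$ contains a matching configuration, then the saturation rank
is bounded on $\mathcal C$. The MMP, the MMCP and the MMFP for positive theories
are solvable in polynomial time on $\mathcal C$, and stable model existence is in
NP.
\item Otherwise, the saturation rank is unbounded on $\mathcal C$. On
$\mathcal C$, the MMCP is coNP-complete, the MMP and the MMFP are NP-hard, and
stable model existence is $\Sigma^P_2$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
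In the first case the rank is bounded by Lemma~\ref{lem:universal}, and
Theorem~\ref{th:main} applies. For a program $P$ in the class, we have
$P^M\subseteq\widehat P$ and hence $\sr(P^M)\le\sr(\widehat P)$. A stable model
can therefore be guessed and then verified in polynomial time.

In the second case, observe that only matching configurations can occur in a
matching theory. So $\mathcal C$ contains all matching theories. The lower bounds
follow from Lemma~\ref{lem:hard}, and membership in coNP and in $\Sigma^P_2$
holds for all inputs. Finally, the matching theory
\begin{equation}\label{eq:star}
\{\,t_i,f_i\leftarrow;\ \ t_i\leftarrow r;\ \ f_i\leftarrow r;\ \
r\leftarrow t_i;\ \ r\leftarrow f_i \ :\ 1\le i\le n\,\}
\end{equation}
has rank $n$, since its set of atoms is elementary and $r$ saturates its $n$
disjunctive heads.
\end{proof}

\subsection{On the dependence of the exponent on the rank}

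The degree of the polynomial in Theorem~\ref{th:main} grows with the rank. Some
growth is unavoidable under the Exponential Time Hypothesis (ETH). We use the
following result of \cite{CHKX06}: if the ETH holds, then the existence of a
$k$-clique in a graph with $n$ vertices cannot be decided in time $g(k)n^{o(k)}$,
for any computable function $g$.

\begin{theorem}\label{th:lower}
If the ETH holds, then no algorithm solves the MMCP on positive theories of rank
at most $k$ in time $g(k)\|\Pi\|^{o(k)}$, for any computable function $g$.
\end{theorem}
\begin{proof}
Let $G$ be a graph on $\{0,\dots,n\}$, with $n\ge1$. Take $k$ copies of the
clauses displayed in Example~\ref{ex:threshold}, sharing only the atom $r$. Write
$a^i_j$ and $b^i_j$ for the atoms of the $i$-th copy, and let $M$ be the set of
all atoms.

Consider a non-empty set $E$ violating none of these clauses. The clauses with
one body atom force $E$ to contain $r$ and, in each copy, to meet the $a^i_j$ in
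an initial segment and the $b^i_j$ in a final segment. The remaining clauses
force $E$ to contain exactly one atom of each pair $\{a^i_j,b^i_j\}$. So $E$ has
the form
\[
E=\{r\}\cup\bigcup_{i=1}^k
\bigl(\{a^i_j:j\le v_i\}\cup\{b^i_j:j>v_i\}\bigr)
\]
with $v_1,\dots,v_k\in\{0,\dots,n\}$. Conversely, no set of this form violates
any of the clauses.

Let $B_i(v)=\{b^i_v,a^i_{v+1}\}$, omitting atoms whose index is out of range.
Then $E\cap B_i(v)=\emptyset$ if and only if $v_i=v$. For all $i<i'$ and all
vertices $u,v$ that are equal or non-adjacent, add the clause
$r\leftarrow B_i(u)\cup B_{i'}(v)$. The erasable sets of the resulting theory are
given by the tuples $(v_1,\dots,v_k)$ that form a $k$-clique. Hence $M$ is
minimal if and only if $G$ has no $k$-clique.

The theory has size polynomial in $n$ and $k$. As in Example~\ref{ex:threshold},
no two pairs from the same copy are saturated together, so its rank is at most
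$k$.
\end{proof}

\section{Conclusions}\label{sect:concl}

The HCF and HEF conditions exclude every head cycle of a given kind. We have
shown that it is enough to exclude one much larger pattern, namely many critical
pairs among which the loops through one atom choose independently. A single
eliminating operator, correct on all CNF theories, runs in polynomial time
whenever the size of this pattern is bounded. Among loop classes, and unless
$\mathrm P=\mathrm{NP}$, this is the exact boundary of tractability.

The converse is a statement about loop classes only. An arbitrary class of
unbounded rank can be tractable: the theories in \eqref{eq:star}, for instance,
have bounded treewidth. The proof of Lemma~\ref{lem:universal} also uses the
proviso, in Definition~\ref{def:conf}, that no loop is required to miss a whole
head. We leave open the classification of the classes obtained without that
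proviso. We also leave open the best exponent at rank $k$, which is $O(k^7)$ and,
under the ETH, is not $o(k)$. The constants in Section~\ref{sect:split} were not
optimized, and whether branching on dominators helps in practical stability
checking is a matter for experiments.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
Let $E$ be a minimal $\Gamma$-erasable set and let $\emptyset\ne Z\subsetneq E$.
Then $Z$ violates a clause $H\cap M\leftarrow B$ of $\Gamma$, where
$H\leftarrow B$ is in $\Pi$. Thus $\emptyset\ne H\cap M\subseteq Z$ and
$B\cap Z=\emptyset$. Since $Z\subseteq E\subseteq M$, we get
$\emptyset\ne H\cap E\subseteq Z$. Since $E$ does not violate the clause, we get
$\emptyset\ne B\cap E\subseteq E\setminus Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
For $y\in Y$ put $F_y=\Fr(T+y)-y$, so that $N_y\subseteq F_y\subseteq T$. Since
$y\in\Cut(T+y,x)$, there are a path $P_y$ from $r$ to $y$ avoiding $T$ and a path
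$R_y$ from $y$ to $x$ avoiding $F_y$. Together they show that
$x\notin\Sep(N_y)$. By \eqref{eq:cut}, $x\in\Sep(N_y+y)$, and hence
$y\in\Dom(x,N_y)$. It remains to count the sets $N_y$, which we do in three
steps.

\medskip
\emph{Step 1: $Y$ is covered by at most $K$ chains of dominators.} Let $y\in Y$,
and let $w$ be the first vertex of $R_y$ that belongs to $T+x$. Following $P_y$
and then $R_y$, we reach $w$ while avoiding $T-w$.

Every path from $r$ to $w$ that avoids $T-w$ passes through $y$. For $w=x$, this
holds because $x\in\Sep(T+y)$. For $w\in T$, a path missing $y$ would give
$w\in F_y$, whereas $R_y$ avoids $F_y$. Thus $y$ belongs to
$Y_w=Y\cap\Dom(w,T-w)$, and there are at most $K$ possibilities for $w$.

Fix $w$, and let $y$ precede $y'$ in $Y_w$. By \eqref{eq:chain},
\begin{equation}\label{eq:through}
\text{every path from $r$ to $y'$ that avoids $T$ passes through $y$.}
\end{equation}
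Applying this to $P_{y'}$ and stopping at $y$, we obtain a path $P$ from $r$ to
$y$ that avoids $T+y'$.

\medskip
\emph{Step 2: $F_y\subseteq F_{y'}$.} Let $z\in F_y$, and take a path from $r$ to
$z$ that avoids $(T-z)+y$. If it contained $y'$, its part up to $y'$ would
contradict \eqref{eq:through}. So it avoids $y'$, and $z\in F_{y'}$. The sets
$F_y$, for $y\in Y_w$, therefore form a chain of subsets of $T$. They take at
most $K$ values.

\medskip
\emph{Step 3: if $F_y=F_{y'}=F$, then $N_{y'}\subseteq N_y$.} Let $z\in N_{y'}$,
and take a path from $z$ to $x$ that avoids $(F-z)+y'$. Suppose that it contains
$y$. Since the path is simple, its part from $y$ to $x$ avoids $F+y'$. Preceded
by $P$, this part leads from $r$ to $x$ while avoiding $F+y'=\Fr(T+y')$. This
contradicts $x\in\Sep(T+y')=\Sep(\Fr(T+y'))$. So the path avoids $y$, and
$z\in N_y$.

\medskip
For fixed $w$ and $F$, the sets $N_y$ thus form a chain of subsets of $T$ and
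take at most $K$ values. Altogether they take at most $K^3$ values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The construction is the saturation technique of \cite{EG95}. Let $\psi$ be a DNF
over the variables $p_1,\dots,p_n$. Represent the literals $p_i$ and $\neg p_i$
by atoms $t_i$ and $f_i$, and take the clauses
\[
t_i,f_i\leftarrow,\qquad t_i\leftarrow r,\qquad f_i\leftarrow r,\qquad
r\leftarrow t_i,f_i\qquad(1\le i\le n).
\]
For each term of $\psi$, add a clause $r\leftarrow B$, where $B$ represents the
literals of the term. This is a positive matching theory. Its only model
containing $r$ is the set $M$ of all atoms. Its models without $r$ contain
exactly one of $t_i,f_i$ for each $i$, and they correspond to the assignments
that falsify $\psi$. Hence $M$ is minimal if and only if $\psi$ is a tautology,
and in that case it is the only model. Checking $M$, or finding any minimal
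model, therefore decides whether $\psi$ is a tautology.

Now let $\psi$ have further variables $q_1,\dots,q_m$, with literals represented
by atoms $u_j$ and $\bar u_j$. Obtain a program $P$ by adding the rules
\[
u_j\leftarrow\mathit{not}\ \bar u_j,\qquad
\bar u_j\leftarrow\mathit{not}\ u_j\qquad(1\le j\le m),\qquad
r\leftarrow\mathit{not}\ r .
\]
Then $\widehat P$ is a matching theory. A stable model must contain $r$, hence
all the $t_i$ and $f_i$, and exactly one of $u_j,\bar u_j$ for each $j$. Any set
$M$ of this form is a model of $P^M$ and fixes an assignment to the $q_j$. The
models of $P^M$ properly contained in $M$ correspond to the extensions of this
assignment that falsify $\psi$. So $P$ has a stable model if and only if
$\exists q_1\dots q_m\,\forall p_1\dots p_n\,\psi$ is true, and deciding this is
$\Sigma^P_2$-hard.
\end{proof}

\end{document}
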